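# On the number of gradient projection steps for well-conditioned quadratic programs with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-phase methods alternate steps along the gradient projection arc with steps inside the current face. Under standard assumptions they solve a strictly convex quadratic program in finitely many iterations. It is shown that this number can be exponential in the dimension, however the method is tuned. For each fixed $\kappa\in(1,2)$ we construct problems in $n$ variables, with starting points, on which every sequence of such steps needs $2^{\Omega(n)}$ projection steps to identify the optimal active set. The Hessian differs from the identity in two diagonal entries and has condition number at most $\kappa$. The active constraint normals are independent at every feasible point, and the solution is nondegenerate. Rank two is the threshold: for a positive semidefinite rank-one perturbation of the identity, two suitably chosen projection steps suffice. The data of the examples span a doubly exponential range, so the bound concerns the dimension and not the bit length.

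**Keywords** Quadratic programming · Polyhedral constraints · Gradient projection · Finite convergence · Lower bounds

**Mathematics Subject Classification** 65K05 · 90C20 · 90C60

## 1 Introduction

The subject of this paper is the quadratic program

$$\min f(x):=\tfrac12x^THx-c^Tx\quad\text{subject to}\quad x\in\Omega:=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\},\tag{1}$$

where $H$ is symmetric positive definite, $A\in\mathbb R^{m\times n}$, and bounds may be infinite. In the framework of Calamai and Moré [4, Algorithm 5.3], each iteration is either a gradient projection step or a step that keeps the active constraints active. Methods of this type were developed for $m=0$ in [16] and for $m=1$ in [7].

For general $m$, di Serafino, Hager, Toraldo and Viola [6] split the projected gradient into a free part $\varphi$ and a chopped part $\beta$. Their algorithm PSAQP leaves a face when $\|\beta\|_\infty>\Gamma\|\varphi\|$, which extends the proportioning test of Dostál [11]. With exact subspace minimization, PSAQP terminates finitely if the solution is nondegenerate or $\Gamma$ is large enough [6, Theorem 5]. No iteration bound is given. The threshold for $\Gamma$ involves only the condition number of the reduced Hessian, as it does for bound constraints. One may therefore hope that a good switching rule, steplength rule and subspace solver give termination in polynomially many steps when $H$ is well conditioned.

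The related lower bounds that we know concern methods that exchange one index at a time. Wolfe's method is exponential for several specific insertion rules [5, 10]. Bounds valid for all pivot rules were proved by Disser and Mosis [9] and by Bach, Disser, Huiberts and Mosis [2]. The latter work is the closest to ours. It treats convex *maximization*, where the objective can be used to forbid shortcuts. Here the problem is convex minimization, and a single projection can change the whole active set. Indeed, one projection solves (1) when $H=I$. In the other direction, identification bounds such as those in [8] depend on a stability radius of the solution.

We show that no choice of rules gives a polynomial bound. For all integers $q\ge3$, $r\ge1$ and all $\kappa\in(1,2)$, Theorem 1 provides a nondegenerate problem with $n=3qr+O(1)$, $m=3r+5$ and Hessian condition number at most $\kappa$. From a suitable starting point, every method in the framework needs more than

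$$\frac{q^r}{2+\ln\frac1{\kappa-1}}$$

projection steps. This holds even if the steplengths and the moves within faces are chosen with knowledge of the solution. During these steps, the best possible contraction rate is within an absolute constant factor of the classical fixed-step rate $(\kappa-1)/(\kappa+1)$.

The feasible set is thin in all but four coordinates. In these coordinates, an iterate at distance $8^\theta$ from the solution is held near a plane $V_\theta$ that turns slowly with $\theta$. A step can gain much more than a factor $\kappa-1$ only through a cancellation in the plane at the new scale. Since that plane has turned, the cancellation requires two real equations, and one steplength cannot satisfy both.

Several tools are borrowed. Compact descriptions of polygons with exponentially many vertices go back to Ben-Tal and Nemirovski [3] (see also [13]), and a compactly described parabola is central to [2]. Our description is a production model similar to the dynamic programming polyhedra of [14]. It locally reproduces the paraboloid lifting of a Delaunay complex [12]. Widely separated scales were used against interior point methods in [1].

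Section 2 constructs the polytope and gives its optimality conditions. Section 3 studies a class of points, called regular, that will trap the iterates. The lower bound is proved in Sect. 4, and its sharpness is discussed in Sect. 5. Section 6 concludes.

### 1.1 Notation

The norm is Euclidean, $g=\nabla f$, and $x^*$ is the solution of (1). We write $\mathcal A(x)$ for the set of active bounds, $P_\Omega$ for the projection onto $\Omega$, and $N_\Omega(x)$ for the normal cone. The projection of $-g(x)$ onto the tangent cone is $\nabla_\Omega f(x)$, so that

$$\|\nabla_\Omega f(x)\|=\min\{\|g(x)+\eta\|:\eta\in N_\Omega(x)\}.$$

LICQ means linear independence of the active constraint normals. The solution is *nondegenerate* if all active bounds have nonzero multipliers.

**Definition 1** A *projection step* replaces $x\in\Omega$ by $P_\Omega(x-\alpha g(x))$, with any $\alpha>0$. A *face step* replaces $x$ by any $x'\in\Omega$ with $\mathcal A(x)\subseteq\mathcal A(x')$. A *run* is any sequence of such steps. No decrease of $f$ is required.

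We set $\operatorname{ch}a=(8^a+8^{-a})/2$ and $\operatorname{sh}a=(8^a-8^{-a})/2$. Every linear combination $F$ of $8^a$ and $8^{-a}$ satisfies

$$F(a+\sigma)=\frac{\operatorname{sh}(L-\sigma)}{\operatorname{sh}L}F(a)+\frac{\operatorname{sh}\sigma}{\operatorname{sh}L}F(a+L),\qquad L>0.\tag{2}$$

The space $\mathbb R^4$ is identified with $\mathbb C^2$, and $\langle\cdot,\cdot\rangle$ is the real inner product.

## 2 The polytope and its optimality conditions

Fix integers $q\ge3$ and $r\ge1$. Let $K$ be a positive even integer such that $\omega:=2\pi/(3K)\le8^{-8}$. Its value is an absolute constant, chosen in Lemma 5.

With $\zeta=\mathrm e^{2\pi\mathrm i/3}$, define for $\theta\in\mathbb R$, $j\in\mathbb Z$ and $\ell\in\{0,1,2\}$

$$v_\theta=\Big(\tfrac{\sqrt3}2,\ \tfrac12\mathrm e^{\mathrm i\omega\theta}\Big),\qquad V_\theta=\mathbb Cv_\theta,\qquad \mathbf n_{j,\ell}=(-1)^j\zeta^\ell v_j .$$

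Let $\Pi_\theta$ be the orthogonal projection onto $V_\theta$. The unit vectors $\mathbf n_{j,\ell}$ have period $3K$ in $j$. For fixed $j$ they form an equilateral triangle in $V_j$, so

$$\|\Pi_j\xi\|\le2\max_\ell\langle\xi,\mathbf n_{j,\ell}\rangle.\tag{3}$$

Moreover,

$$\operatorname{dist}(\mathbf n_{j,\ell},V_\theta)\le\tfrac\omega2|j-\theta|,\qquad \langle\xi,\mathbf n_{j,\ell}\rangle\le\|\Pi_\theta\xi\|+\tfrac\omega2|j-\theta|\,\|\xi\|.\tag{4}$$

We describe the constraints as a production model. There are $3r$ *goods* $(i,a)$, with $1\le i\le r$ and $a\in\mathbb Z/3\mathbb Z$. Put $K_i=Kq^{i-1}$. For an integer $\tau=JK_i+\sigma$, with $J\in\mathbb Z$ and $0\le\sigma<K_i$, the *basket* $\mathcal B_i(\tau)$ consists of

$$\frac{\operatorname{sh}(K_i-\sigma)}{\operatorname{sh}K_i}\ \text{ units of }(i,J)\qquad\text{and}\qquad\frac{\operatorname{sh}\sigma}{\operatorname{sh}K_i}\ \text{ units of }(i,J+1).$$

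It depends only on $\tau$ modulo $3K_i$. The vector $z$ collects the following $9K+3qr+1$ variables:

- *Outputs* $y_{j,\ell}$, with $j\in\mathbb Z/3K\mathbb Z$ and $\ell\in\{0,1,2\}$. One unit consumes $\mathcal B_1(j)$.
- *Producers* $z_{i,h}$, with $1\le i\le r$ and $0\le h<3q$. One unit yields one unit of the good $(i,h\bmod3)$. If $i<r$, it consumes $\mathcal B_{i+1}(hK_i)$.
- A slack variable $z_0$.

Let $Z$ be the set of $z\ge0$ such that the production of each good exceeds its consumption by exactly $d_{i,a}>0$, and

$$\sum_h8^{-hK_r}z_{r,h}+z_0=1.\tag{5}$$

We write these $3r+1$ equations as $Gz=(d,1)$. The set $Z$ is bounded: (5) bounds $z_0$ and level $r$, and every other variable consumes a positive amount of a good of the next level. Define $B$ and $c_Z\ge0$ by

$$Bz=\sum_{j,\ell}y_{j,\ell}\,\mathbf n_{j,\ell}\in\mathbb R^4,\qquad c_Z^Tz=\sum_h8^{hK_r}z_{r,h}.$$

For $\nu\ge0$, *prices* are defined downward from level $r$. The price of $z_{r,h}$ is $8^{hK_r}+\nu8^{-hK_r}$. The price $\mu_{i,a}(\nu)$ of a good is the least price of its producers, and producers attaining it are called *cheapest*. The price of any other producer, or of an output, is the total price of the basket it consumes. We denote the price of $y_{j,\ell}$ by $p_j(\nu)$.

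All prices are positive, nondecreasing in $\nu$, independent of $d$, and bounded by a multiple of $1+\nu$. We can therefore take $d>0$ so small that

$$\mu(\nu)^Td\le\frac{1+\nu}{1+\bar\nu}\quad\text{for all }\nu\ge0,\qquad\text{where }\bar\nu:=64^{(3q-2)K_r}.\tag{6}$$

We also take $d$ generic, so that $(d,1)$ lies in no proper subspace of $\mathbb R^{3r+1}$ spanned by columns of $G$.

Let $\Theta=[K_r,(3q-2)K_r]$. Whenever a *height* $\theta\in\Theta$ is given, we write $\rho=8^\theta$. Note that $\rho^2\le\bar\nu$.

**Lemma 1** *Let $\theta\in\Theta$ and $\nu=\rho^2$.*

*(a) For all $j$, $p_j(\nu)\ge2\rho$. If $|j-\theta|\le K/2$, then $p_j(\nu)=8^j+\nu8^{-j}=2\rho\operatorname{ch}(j-\theta)$. If $1\le|j-\theta|\le3K/2$, then $p_j(\nu)\ge8\rho|j-\theta|$.*

*(b) Suppose $\theta$ is interior to a closed interval $I$ whose endpoints are consecutive points of $\frac12\mathbb Z$. A producer that is cheapest at height $\theta$ is then cheapest at every height in $I$.*

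**Proof** Put $F(\tau)=8^\tau+\nu8^{-\tau}=2\rho\operatorname{ch}(\tau-\theta)$. We prove the following statement by downward induction on $i$.

$(S_i)$ The price of $(i,a)$ is the value of $F$ at a point of $K_i(a+3\mathbb Z)$ nearest to $\theta$. A producer $z_{i,h}$ of this good is cheapest if and only if $hK_i$ is congruent modulo $3qK_i$ to such a point.

For $i=r$, the nearest points lie within $3K_r/2$ of $\theta\in\Theta$. They are therefore among $0,K_r,\dots,(3q-1)K_r$, which gives $(S_r)$.

Assume $(S_i)$ and put $L=K_i$. We claim that, for integers $\tau$ with $|\tau-\theta|\le3L/2$,

$$\text{the price of }\mathcal B_i(\tau)\ \begin{cases}\text{equals }F(\tau)&\text{if }|\tau-\theta|\le L/2,\\ \text{exceeds }2\rho\operatorname{ch}(L/2)&\text{otherwise.}\end{cases}\tag{7}$$

Write $\theta=JL+\Delta$ with $J\in\mathbb Z$ and $|\Delta|\le L/2$. The three goods of level $i$ have prices $F((J-1)L)$, $F(JL)$ and $F((J+1)L)$. Let $\tau'\in[(J-1)L,(J+2)L)$ be congruent to $\tau$ modulo $3L$. Then $|\tau'-\theta|\ge|\tau-\theta|$. If $|\tau-\theta|\le L/2$, then $\tau'=\tau\le(J+1)L$.

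If $\tau'\le(J+1)L$, the basket has price $F(\tau')$ by (2), and (7) follows. Otherwise $\tau'=(J+1)L+\sigma$ with $0<\sigma<L$. The basket then contains positive amounts of $(i,J+1)$ and $(i,J-1)$, whose prices satisfy

$$2\rho\operatorname{ch}(L\mp\Delta)\ge2\rho\operatorname{ch}(L/2)\operatorname{ch}(L/2\mp\Delta).$$

At least one of these two inequalities is strict. Applying (2) to $a\mapsto\operatorname{ch}(a-L/2+\Delta)$ on $[0,L]$ shows that the price exceeds $2\rho\operatorname{ch}(L/2)\operatorname{ch}(\sigma-L/2+\Delta)$. This proves (7).

If $i>1$, the producers of $(i-1,a)$ correspond to the classes of $K_{i-1}(a+3\mathbb Z)$ modulo $3L$. A nearest point of this progression lies within $3K_{i-1}/2\le L/2$ of $\theta$. Hence (7) gives $(S_{i-1})$.

Part (a) follows from (7) with $i=1$, because $2\operatorname{ch}a\ge8^a\ge8a$ for $a\ge1$, and $8^{K/2}\ge12K$. For (b), the heights at which a given point of $K_i(a+3\mathbb Z)$ is nearest form a closed interval with endpoints in $\frac12\mathbb Z$. □

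For $\xi\in\mathbb R^4$ and $\nu\ge0$, let

$$\psi(\xi)=\max_{z\in Z}\{\langle\xi,Bz\rangle-c_Z^Tz\},\qquad Q(\nu)=\{\xi:\langle\xi,\mathbf n_{j,\ell}\rangle\le p_j(\nu)\ \text{for all }j,\ell\}.$$

The sets $Q(\nu)$ increase with $\nu$. An output is *tight* if its inequality holds with equality.

**Definition 2** A pair $(\xi,\nu)$ with $\nu\ge0$ and $\xi\in Q(\nu)$ *certifies* $z\in Z$ if every positive output is tight, every positive producer is cheapest, and $\nu z_0=0$.

**Lemma 2** *The set $Z$ is nonempty. If $\xi\in Q(\nu)$, then $\psi(\xi)\le\nu$. A point $z\in Z$ attains $\psi(\xi)$ if and only if $(\xi,\nu)$ certifies $z$ for some $\nu$. In that case*

$$\psi(\xi)=\nu-\mu(\nu)^Td,\qquad\langle\xi,Bz\rangle=\sum_{j,\ell}p_j(\nu)y_{j,\ell}\ge0.\tag{8}$$

**Proof** Multiply the balance equations by the prices of the goods, and (5) by $\nu$. Every solution of $Gz=(d,1)$, whatever its signs, then satisfies

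$$\begin{aligned}\nu-\mu(\nu)^Td-\langle\xi,Bz\rangle+c_Z^Tz={}&\sum_{j,\ell}\big(p_j(\nu)-\langle\xi,\mathbf n_{j,\ell}\rangle\big)y_{j,\ell}\\&+\sum_{i,h}\big(\operatorname{price}(z_{i,h})-\mu_{i,h}(\nu)\big)z_{i,h}+\nu z_0.\end{aligned}\tag{9}$$

Take any $\nu\in(1,\bar\nu]$ and set $y=0$. Meet the balance equations level by level with one cheapest producer per good, and define $z_0$ by (5). Then (9) and (6) give $\nu z_0\ge\nu-1>0$, so $Z\ne\emptyset$.

For $z\in Z$ and $\xi\in Q(\nu)$, the right side of (9) is nonnegative. It vanishes exactly when $(\xi,\nu)$ certifies $z$. This proves everything except the existence of a certificate for a maximizer $z$.

Linear programming duality gives multipliers $(\mu',\nu)$ for which the coefficients on the right of (9), computed from $\mu'$ in place of $\mu(\nu)$, are nonnegative and complementary to $z$. In particular $\nu\ge0$. Since $d>0$, every good has a positive producer. Thus $\mu'_{i,a}$ is the least price of a producer of $(i,a)$, and downward induction gives $\mu'=\mu(\nu)$. □

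## 3 Regular points

At a given height, at most six inequalities of $Q(\rho^2)$ matter unless $\xi$ is very large.

**Lemma 3** *Let $\theta\in\Theta$ and $\|\xi\|\le\rho/\omega$. If $\xi$ satisfies the inequalities of $Q(\rho^2)$ with $|j-\theta|<1$, then it satisfies all the others strictly.*

**Proof** Let $j_0$ be an integer nearest to $\theta$. By (3) and Lemma 1, $\|\Pi_{j_0}\xi\|\le4\rho\operatorname{ch}(1/2)<7\rho$. Each remaining class modulo $3K$ has a representative $j$ with $1\le\Delta:=|j-\theta|\le3K/2$. By (4),

$$\langle\xi,\mathbf n_{j,\ell}\rangle<7\rho+\tfrac12\big(\Delta+\tfrac12\big)\rho\le8\rho\Delta\le p_j(\rho^2).\qquad\square$$

**Lemma 4** *Let $j$ and $j+1$ be integers in $\Theta$, and let $R=8^j$. If $(\xi,\nu)$ certifies $z$, with $\nu\le R^2$ and $\|\xi\|\le R/\omega$, then $\|\Pi_j\xi\|\le4R$ and $\|Bz\|\le6R$.*

**Proof** Since $\xi\in Q(R^2)$ and $p_j(R^2)=2R$, the first bound follows from (3). Let $e\in\mathbb R^4$ have norm $11R$. Then $\|\xi+e\|\le8R/\omega$, and (4) gives

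$$\langle\xi+e,\mathbf n_{j+1,\ell}\rangle\le4R+R/2+11R<16R=p_{j+1}(64R^2).$$

Lemma 3 at height $j+1$ yields $\xi+e\in Q(64R^2)$. By Lemma 2 and (6),

$$\langle e,Bz\rangle\le\psi(\xi+e)-\psi(\xi)\le64R^2+1\le66R^2.$$

Maximizing over $e$ gives the second bound. □

**Definition 3** A point $z\in Z$ is *regular at height* $\theta\in\Theta$ if it has a certificate $(\xi,\rho^2)$ with $\|\xi\|\le17\rho$.

The next lemma replaces a large certificate by a small one. It keeps the constants from deteriorating along a run.

**Lemma 5** *The constant $K$ can be chosen, independently of $q$, $r$ and $d$, so that the following holds. If $\theta\in\Theta$ and $z$ has a certificate $(\xi,\rho^2)$ with $\|\xi\|\le8^8\rho$, then $z$ is regular at a height $\theta'$ with $|\theta'-\theta|\le1/2$.*

**Proof** Choose an integer $j$ with $\theta\in[j,j+1]\subseteq\Theta$. Let $I$ be a closed half of this interval containing $\theta$. By Lemma 3, only outputs with first index $j$ or $j+1$ can be tight.

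Apply the isometry $(\xi_1,\xi_2)\mapsto(-1)^j(\xi_1,\mathrm e^{-\mathrm i\omega j}\xi_2)$, divide $\xi$ by $8^j$, and divide $\nu=\rho^2$ by $64^j$. The six relevant inequalities and the condition $\theta\in I$ become

$$\langle\xi,\zeta^\ell v_0\rangle\le1+\nu,\qquad-\langle\xi,\zeta^\ell v_1\rangle\le8+\nu/8\quad(\ell=0,1,2),\qquad\nu_-\le\nu\le\nu_+,\tag{10}$$

where $[\nu_-,\nu_+]$ is $[1,8]$ or $[8,64]$. Now $\|\xi\|\le8^9$. Apart from the choice of interval, (10) depends only on $\omega$, through $v_1$.

*Claim.* For all sufficiently small $\omega$ and every solution of (10) with $\|\xi\|\le8^9$, there is a solution $(\xi',\nu')\in V_0\times\mathbb R$ at which every inequality active at $(\xi,\nu)$ is still active.

First consider (10) with $\omega=0$, restricted to the three-dimensional space $V_0\times\mathbb R$. We check that the active normals are independent at every solution. The numbers $a_\ell=\langle\xi,\zeta^\ell v_0\rangle$ sum to zero and satisfy

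$$-(8+\nu/8)\le a_\ell\le1+\nu.$$

For each $\ell$, at most one of these bounds is active. If at most two are active in total, their normals are independent, also together with the normal of a bound on $\nu$. If three are active, then $2(1+\nu)=8+\nu/8$ or $1+\nu=2(8+\nu/8)$. Hence $\nu=16/5$ or $\nu=20$, so no bound on $\nu$ is active. The three equations determine $(\xi,\nu)$ uniquely, and their normals are again independent.

Suppose that the claim fails along a sequence $\omega\to0$. Passing to a subsequence, we may assume that the interval and the active set $\mathcal S$ are fixed, and that the solutions converge to some $(\bar\xi,\hat\nu)$. For $\omega=0$, the point $(\Pi_0\bar\xi,\hat\nu)$ solves (10), with an active set $\bar{\mathcal S}\supseteq\mathcal S$. By the independence just proved, for small $\omega$ the equations indexed by $\bar{\mathcal S}$ have solutions in $V_0\times\mathbb R$ that converge to this point. The other inequalities remain strict. This contradiction proves the claim, and we fix $K$ accordingly.

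By (3), $\|\xi'\|\le2(1+\nu')\le17\sqrt{\nu'}$, since $1\le\nu'\le64$. Undo the normalization, and let $\theta'\in I$ be the height corresponding to $\nu'$. Lemma 3 gives $\xi'\in Q(\nu')$, and the positive outputs of $z$ remain tight. If $\theta$ is an endpoint of $I$, then $\theta'=\theta$. Otherwise Lemma 1(b) applies. In both cases the positive producers remain cheapest. Finally, $z_0=0$ because $\nu>0$. Thus $(\xi',\nu')$ certifies $z$. □

**Lemma 6** *(a) There is a regular point at every integer height $\theta\in\Theta$.*

*(b) If $z$ is regular at height $\theta$ and $\theta+2\in\Theta$, then $t=Bz$ satisfies*

$$\rho/18\le\|t\|\le48\rho,\qquad\|t-\Pi_\theta t\|\le\|t\|/50.$$

**Proof** (a) By Lemmas 1 and 3, $\xi=2\rho\,\mathbf n_{\theta,0}$ lies in $Q(\rho^2)$, and $y_{\theta,0}$ is tight. Set $y_{\theta,0}=\lambda\ge0$ and all other outputs to zero. Meet the balance equations with one fixed cheapest producer per good, and define $z_0$ by (5). Then $z_0$ is a strictly decreasing affine function of $\lambda$. It is positive at $\lambda=0$, as shown in the proof of Lemma 2. Choosing $\lambda$ so that $z_0=0$ gives a regular point.

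(b) Lemma 4 with $j=\lceil\theta\rceil$ gives $\|t\|\le48\rho$. Let $(\xi,\rho^2)$ be the certificate in Definition 3. By (8) and (6),

$$17\rho\|t\|\ge\langle\xi,t\rangle\ge\psi(\xi)\ge\rho^2-1,$$

so $\|t\|\ge\rho/18$. Also, $2\rho\sum y_{j,\ell}\le\langle\xi,t\rangle\le17\rho\|t\|$ by (8). By Lemma 3, positive outputs have $|j-\theta|<1$. Hence (4) gives $\|t-\Pi_\theta t\|\le\frac{17}4\omega\|t\|\le\|t\|/50$. □

## 4 Lower bound for two-phase algorithms

Given $\kappa\in(1,2)$, let $D$ be the least positive odd multiple of $3K/4$ such that $\varepsilon:=8^{-D}\le\kappa-1$. Then

$$\omega D\in\tfrac\pi2+\pi\mathbb Z,\qquad D\le\tfrac{3K}2+\log_8\tfrac1{\kappa-1}.\tag{11}$$

Let $H_0$ act on $\mathbb C^2$ by $H_0(t_1,t_2)=(t_1,(1+\varepsilon)t_2)$. Let $z^*$ be a vertex of $Z$ minimizing $c_Z^Tz$, and let $e^*$ be the indicator vector of its zero components. By Lemma 2, $z^*$ has a certificate with $\xi=0$. No output is then tight, so $Bz^*=0$.

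For $\delta>0$, consider the following problem in $x=(t,w)$:

$$\begin{aligned}\min\quad&f(t,w)=\tfrac12\langle t,H_0t\rangle+\tfrac12\|w-\delta z^*\|^2+(\delta^{-1}c_Z+\delta e^*)^Tw\\ \text{s.t.}\quad&\delta t=Bw,\qquad Gw=\delta(d,1),\qquad w\ge0.\end{aligned}\tag{12}$$

Its feasible points are $x(z)=(Bz,\delta z)$ with $z\in Z$, and

$$g(x(z))=\big(H_0Bz,\ \delta^{-1}c_Z+\delta(e^*+z-z^*)\big).\tag{13}$$

The normal cones are related by

$$(\eta_1,\eta_2)\in N_\Omega(x(z))\iff B^T\eta_1+\delta\eta_2\in N_Z(z).\tag{14}$$

In the next two lemmas, $z$ is regular at height $\theta$, and $s>0$ is the inverse of an arbitrary steplength. We write

$$x=x(z),\quad x^+=x(z^+)=P_\Omega(x-g(x)/s),\quad t=Bz,\quad t^+=Bz^+,\quad\hat t=(sI-H_0)t.$$

**Lemma 7** *There is $\delta>0$ such that, for all such $z$, $\theta$ and $s$ with $\theta+2\in\Theta$,*

$$s\|x^+-x\|\le\|\nabla_\Omega f(x)\|\le114\rho,\tag{15}$$

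*and $z^+$ has a certificate $(\xi^+,\nu^+)$ with*

$$\|\xi^++st^+-\hat t\|\le1.\tag{16}$$

**Proof** Take $\delta$ so small that $\delta\|e^*+z-z^*\|\le1$ on $Z$. For every $\eta\in N_\Omega(x)$ we have $x=P_\Omega(x+\eta/s)$. Nonexpansiveness gives $s\|x^+-x\|\le\|g(x)+\eta\|$, which proves the first inequality in (15).

Let $(\xi,\rho^2)$ be the certificate in Definition 3. By Lemma 2 and (14), $\eta=(\xi,-c_Z/\delta)$ lies in $N_\Omega(x)$. By (13) and Lemma 6, $\|g(x)+\eta\|\le96\rho+17\rho+1\le114\rho$.

The projection satisfies $s(x-x^+)-g(x)\in N_\Omega(x^+)$. By (14), this means

$$B^Ta-c_Z+\delta e\in N_Z(z^+),$$

where $a=s(t-t^+)-H_0t=\hat t-st^+$ and $e=s\delta(z-z^+)-\delta(e^*+z-z^*)$. By (15),

$$\|a\|\le210\rho,\qquad\|e\|\le115\rho.\tag{17}$$

Since $\rho\le\sqrt{\bar\nu}$, these vectors are bounded uniformly in $z$, $\theta$, $s$ and $\delta$.

Suppose that no certificate satisfies (16), along a sequence of choices with $\delta\to0$. The polytope $Z$ does not depend on $\delta$ and has finitely many normal cones. We may therefore assume that $N_Z(z^+)$ is constant and that $a\to\bar a$. Then $B^T\bar a-c_Z\in N_Z(z^+)$. By Lemma 2, each $z^+$ in the sequence has a certificate with $\xi^+=\bar a$. Eventually $\|\bar a-a\|\le1$, which is a contradiction. □

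We fix this $\delta$. The key fact is that no steplength escapes from the regular points.

**Lemma 8** *If $[\theta-D-8,\theta+D+8]\subseteq\Theta$, then $z^+$ is regular at a height $\theta'\in[\theta-D-7,\theta+7]$.*

**Proof** The eigenvalues of $sI-H_0$ are $\sigma_1=s-1$ and $\sigma_2=s-1-\varepsilon$. Put

$$M=\max\{|\sigma_1|,|\sigma_2|\}\ge\varepsilon/2,\qquad W=\frac{M\rho}{1+s}.$$

If $s\le3$, then $W\ge\varepsilon\rho/8$. If $s\ge3$, then $M=s-1$ and $W\ge\rho/2$. In all cases $\varepsilon\rho/8\le W\le2\rho$.

Choose the integer $j$ for which $R=8^j$ satisfies $8^{-5}W<R\le8^{-4}W$. Then

$$\theta-D-6<j<\theta-3.\tag{18}$$

In particular, $[j,j+9]\subseteq\Theta$ and $W\ge R\ge1$. Let $(\xi^+,\nu^+)$ be given by Lemma 7.

*Step 1: the size of $\xi^+$.* By (8), $\langle\xi^+,t^+\rangle\ge0$. If $s\le3$, it follows that

$$\|\xi^+\|\le\|\xi^++st^+\|\le\|\hat t\|+1\le48M\rho+1\le192W+1.$$

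If $s\ge3$, then (16) and (17) give $\|\xi^+\|\le210\rho+1\le420W+1$. In both cases,

$$\|\xi^+\|\le8^3W\le8^8R\le R/\omega.\tag{19}$$

*Step 2: there is no cancellation in $V_j$.* Write $\Pi_\theta t=\lambda v_\theta$. Then $\Pi_j(sI-H_0)\Pi_\theta t=\lambda\chi v_j$, where

$$\chi=\tfrac34\sigma_1+\tfrac14\sigma_2\,\mathrm e^{\mathrm i\omega(\theta-j)}.$$

If $|\sigma_1|\ge M/2$, then $|\chi|\ge3M/8-M/4=M/8$.

Otherwise $M=|\sigma_2|<M/2+\varepsilon$. Thus $M<2\varepsilon$ and $W<2\varepsilon\rho$, which gives $j<\theta-D-3$. Together with (18), this shows that $|\theta-j-D|<6$. By (11),

$$|\chi|\ge|\operatorname{Im}\chi|=\tfrac M4|\sin(\omega(\theta-j))|\ge\tfrac M4\cos(6\omega)\ge\tfrac M8.$$

In both cases, Lemma 6 yields

$$\|\Pi_j\hat t\|\ge\Big(\frac18\cdot\frac{49}{50}-\frac1{50}\Big)M\|t\|\ge\frac{M\rho}{180}=\frac{(1+s)W}{180}>6(1+s)R.\tag{20}$$

*Step 3: the new height.* If $\nu^+\le R^2$, then Lemma 4 applies by (19). With (16), it gives

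$$\|\Pi_j\hat t\|\le4R+6sR+1\le6(1+s)R,$$

contrary to (20). Hence $\nu^+>64^j$.

On the other hand, (19) and Lemma 1(a) give $\xi^+\in Q(64^{j+8})$. By Lemma 2 and (6),

$$\nu^+/2-1\le\psi(\xi^+)\le64^{j+8}.$$

Therefore $\nu^+=64^{\theta^+}$ with $j<\theta^+\le j+9$, and $\|\xi^+\|\le8^8\cdot8^{\theta^+}$. Lemma 5 and (18) complete the proof. □

The main result follows by iterating Lemma 8.

**Theorem 1** *There are absolute constants $n_0\in\mathbb N$ and $\gamma>0$ with the following property. For all integers $q\ge3$, $r\ge1$ and every $\kappa\in(1,2)$, there are a problem (1) with $n=3qr+n_0$ and $m=3r+5$, and a point $x^0\in\Omega\setminus\{x^*\}$, such that:*

*(i) $H$ is diagonal. Two of its diagonal entries equal $1+\varepsilon\in(1,\kappa]$, and the others equal $1$.*

*(ii) $\Omega$ is bounded, LICQ holds at every point of $\Omega$, and $x^*$ is a vertex and is nondegenerate.*

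*(iii) Let $x$ be reached from $x^0$ by a run with any number of face steps and with*

$$k\le\frac{q^r}{2+\ln\frac1{\kappa-1}}$$

*projection steps. Then $\mathcal A(x)\ne\mathcal A(x^*)$, and*

$$\min\left\{\frac{\|x-x^*\|}{\|x^0-x^*\|},\ \frac{\|\nabla_\Omega f(x)\|}{\|\nabla_\Omega f(x^0)\|}\right\}\ge\gamma\,\big(\gamma(\kappa-1)\big)^k.\tag{21}$$

**Proof** Take problem (12), so that $n_0=9K+5$. Property (i) and the boundedness of $\Omega$ are clear.

By the genericity of $d$, the columns of $G$ in the support of any $z\in Z$ span $\mathbb R^{3r+1}$. Since $t$ is free, the columns of $A$ corresponding to free variables have rank $m$. This is LICQ.

The optimality of $z^*$ gives $c_Z=G^T\mu'+\lambda$, with $\lambda\ge0$ supported on the zero components of $z^*$. By (13) and $Bz^*=0$, the point $x(z^*)$ satisfies the KKT conditions of (12) with bound multipliers $\lambda/\delta+\delta e^*$. These are positive on the active set. Hence $x^*=x(z^*)$, and (ii) holds.

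The midpoint $\theta_0$ of $\Theta$ is an integer. Its distance from the endpoints is $3(q-1)K_r/2\ge Kq^r$. Let $x^0=x(z^0)$, where $z^0$ is regular at height $\theta_0$. By (11),

$$D+8\le K\big(2+\ln\tfrac1{\kappa-1}\big),$$

so the assumption on $k$ implies $k(D+8)\le Kq^r$.

A face step cannot enlarge the support of $z$, so it preserves every certificate. By induction, Lemma 8 applies to each of the $k$ projection steps. Thus $x=x(z)$ with $z$ regular at a height in $[\theta_0-k(D+7),\theta_0+7k]$. Lemma 6 gives

$$\|x-x^*\|\ge\|Bz\|\ge(8^{-7}\varepsilon)^k\,8^{\theta_0}/18>0.$$

Since $x^*$ is a vertex, $\mathcal A(x)\ne\mathcal A(x^*)$.

Because $H\succeq I$, every feasible $x$ and every $\eta\in N_\Omega(x)$ satisfy

$$\|x-x^*\|^2\le g(x)^T(x-x^*)\le(g(x)+\eta)^T(x-x^*).$$

Hence $\|x-x^*\|\le\|\nabla_\Omega f(x)\|$. Both numerators in (21) therefore obey the lower bound above. By (15), both denominators are at most $114\cdot8^{\theta_0}$. Since $\varepsilon\ge8^{-3K/2}(\kappa-1)$ by (11), inequality (21) holds with $\gamma=8^{-7-3K/2}$. □

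**Corollary 1** *Let $\kappa\in(1,2)$ and $n=n_0+9r$ with $r\ge1$. On the problem of Theorem 1 with $q=3$, PSAQP started at $x^0$ cannot identify the optimal active set within*

$$3^{(n-n_0)/9}\big/\big(2+\ln\tfrac1{\kappa-1}\big)$$

*gradient projection steps. This holds for every fixed or adaptive $\Gamma$, every steplength rule, and every exact or inexact subspace solver.*

**Proof** In [6, Algorithm 2], the iterate changes only at line 6, which is a projection step, and at line 16, which is a face step. □

**Remark 1** Feasible steps along the chopped gradient $\beta=-\nabla_\Omega f-\varphi$, as used in [11], do not help. For small $\alpha>0$ we have $P_\Omega(x-\alpha g(x))=x+\alpha\nabla_\Omega f(x)$. The active indices of this point are those $i\in\mathcal A(x)$ with $(\nabla_\Omega f(x))_i=0$. For these indices $\beta_i(x)=0$, because $\varphi$ vanishes on $\mathcal A(x)$. Any feasible point of the form $x-\alpha'\beta(x)$ is therefore reached by one projection step and one face step.

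## 5 Sharpness of the lower bound

If the spectrum of $H$ lies in $[1,\kappa]$, the fixed steplength $2/(1+\kappa)$ contracts the error by the factor $(\kappa-1)/(\kappa+1)$. The rate in (21) is thus optimal up to the constant $\gamma$.

The equality constraints are essential to the example. With the same Hessian and only bounds, the problem is separable, and two projection steps with steplengths $1$ and $1/(1+\varepsilon)$ solve it.

The next result addresses the rank of $H-I$ and the dependence on $m$. Its last part uses the standard hyperplane arrangement in multiplier space, as in [15].

**Theorem 2** *Let $H=I+UU^T$, $m\le n$ and $n\ge2$. From every $x^0\in\Omega$, some run reaches $x^*$ with at most*

*(i) one projection step, if $U=0$;*

*(ii) two projection steps, if $U$ has one column;*

*(iii) $\big(4\mathrm en/(m+2)\big)^{m+2}$ projection steps, if $U$ has two columns and $\|H\|<2$.*

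*If $\|H\|<2$, then $f$ does not increase along these runs.*

**Proof** The projection step with $\alpha=1$ is $T(x)=P_\Omega(c-UU^Tx)$. Since $T(x^*)=x^*$, we have $T(x)=x^*$ whenever $U^T(x-x^*)=0$. This proves (i).

For (ii), the monotonicity of $P_\Omega$ gives

$$U^T(T(x^0)-x^*)\cdot U^T(x^0-x^*)\le0.$$

By continuity, $x^1=P_\Omega(x^0-\alpha g(x^0))$ satisfies $U^T(x^1-x^*)=0$ for some $\alpha\in[0,1]$. Then $T(x^1)=x^*$.

A projection step $x\mapsto x^+$ with $0<\alpha\le1$ satisfies $g(x)^T(x^+-x)\le-\|x^+-x\|^2$. Hence

$$f(x^+)-f(x)\le-(1-\|H\|/2)\|x^+-x\|^2.$$

If $\|H\|<2$, the step strictly decreases $f$ unless $x=x^*$.

For (iii), follow each application of $T$ by exact minimization over the smallest closed face containing the result. No face occurs twice before $x^*$ is reached. By the KKT conditions, $T(x)$ is the projection of $c-U\tau+A^T\lambda$ onto the box $[l,u]$, for some $(\tau,\lambda)\in\mathbb R^{m+2}$. Its face is thus determined by the signs of at most $2n$ fixed affine functions on $\mathbb R^{m+2}$. The number of sign patterns is at most

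$$\sum_{i=0}^{m+2}2^i\binom{2n}i\le\Big(\frac{4\mathrm en}{m+2}\Big)^{m+2}.\qquad\square$$

**Corollary 2** *Fix $\kappa\in(1,2)$. Consider problems (1) with at most $n$ variables, at most $m$ equations, $I\preceq H\preceq\kappa I$ and $\operatorname{rank}(H-I)\le2$. Let $N(n,m)$ be the maximum, over these problems and their feasible starting points, of the least number of projection steps in a run reaching $x^*$. There is $C=C(\kappa)$ such that, for $m\ge8$ and $n\ge Cm$,*

$$(n/m)^{m/20}\le N(n,m)\le(n/m)^{2m}.$$

**Proof** The upper bound follows from the count in Theorem 2. For the lower bound, apply Theorem 1 with $r=\lfloor(m-5)/3\rfloor\ge m/10$ and $q=\lfloor n/(2m)\rfloor$. For large $C$ we have $q\ge3$, $3qr+n_0\le n$, and $q/(2+\ln\frac1{\kappa-1})\ge\sqrt{n/m}$. □

## 6 Conclusions

The finite convergence theorem of [6] cannot be strengthened to an iteration bound that is polynomial in the dimension, with any dependence on the condition number of $H$. The obstruction applies to the whole Calamai–Moré framework, and it is present under LICQ and nondegeneracy. For small positive semidefinite perturbations of the identity, the worst-case number of projection steps in the best run is one at rank zero, at most two at rank one, and $(n/m)^{\Theta(m)}$ at rank two, in the range of Corollary 2.

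The result is asymptotic: $n_0$ is large, and we have not computed it. The data span a range exponential in $q^r$, so no lower bound exponential in the bit length follows. Some such spread of scales is unavoidable, since fixed-step gradient projection converges linearly. Definition 1 does not cover scaled projections, momentum, or line searches on the segment from $x$ to a projected point. Whether a similar bound holds for those methods is left open.
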